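# A Short Proof of the Risk Bound for Graphical Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Résumé** – Nous donnons une preuve courte et complète de la borne de risque de Gjorgjevski, Keriven, Barthelmé et De Castro pour l'estimateur GKRR. Le bruit des arêtes est absorbé dans le terme de régularisation, et la borne découle alors d'une seule identité. La même preuve améliore la vitesse de $n^{-r/(r+4)}$ à $n^{-r/(r+2)}$.

**Abstract** – Graphical Kernel Ridge Regression (GKRR) predicts a missing node label by running kernel ridge regression on an adjacency matrix. Gjorgjevski, Keriven, Barthelmé and De Castro bounded its risk in Latent Position Models by $\lambda^r+1/(n\lambda^4)$. We give a short, self-contained proof of their theorem. The edge noise is absorbed into the ridge penalty, and the bound then follows from a single identity. The only probabilistic tool is the bounded differences inequality. The same proof gives the stronger bound $\lambda^r+1/(n\lambda^2)$, hence the rate $n^{-r/(r+2)}$. A separate short argument shows that this is the exact rate of GKRR when the kernel eigenvalues decay polynomially.

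## 1 Introduction

In *node regression* one observes a graph on $n+1$ nodes together with labels $\boldsymbol y\in\mathbb R^n$ on the first $n$ of them, and the task is to predict the label of the last node. Let $\mathbf A_n$ be the adjacency matrix of the labeled nodes, with unit diagonal, and let $\boldsymbol a_{n+1}\in\{0,1\}^n$ list the edges of the last node. The **Graphical Kernel Ridge Regression (GKRR)** estimator of [3] is

$$\hat g_\lambda(\boldsymbol x_{n+1})=\boldsymbol a_{n+1}^t(\mathbf A_n+n\lambda\mathbf I)^{-1}\boldsymbol y. \tag{1}$$

In a Latent Position Model (LPM), each node $i$ has a hidden position $\boldsymbol x_i$, and

$$\mathbf A_n=\mathbf K_n+\mathbf E_n,$$

where $\mathbf K_n$ is a kernel matrix and $\mathbf E_n$ is centered noise. The main theorem of [3] states that, for a signal of regularity $1\le r\le 2$, the risk of (1) is at most of order $\lambda^r+1/(n\lambda^4)$.

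The proof is not printed in [3], and we know of no other. Its authors indicate that it rests on the spectral norm bound of Lei and Rinaldo [8]. The standard way to use such a bound is to regard $\mathbf E_n$ as a perturbation of the *kernel*, as in [2]. One compares (1) with ordinary Kernel Ridge Regression (KRR) through the resolvent identity, at a cost of order $1/(n\lambda^4)$, and one then still needs a risk bound for KRR.

We regard $\mathbf E_n$ as a perturbation of the *ridge*:

$$\mathbf M:=\mathbf A_n+n\lambda\mathbf I=\mathbf K_n+\mathbf D,\qquad \mathbf D:=n\lambda\mathbf I+\mathbf E_n. \tag{2}$$

The kernel matrix is now exact, and all we need to know about $\mathbf D$ is that its eigenvalues are of order $n\lambda$. This has two consequences.

1. We prove the theorem of [3] directly, for its whole range of $r$ and $\lambda$ and with the same probability (Theorem 4.1). The proof uses no comparison estimator, no risk bound for KRR, no resolvent expansion and no theorem on random matrices. The two concentration estimates it needs are proved in a paragraph each.
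2. The proof improves the rate from $n^{-\frac r{r+4}}$ to $n^{-\frac r{r+2}}$. In [3] the latter rate is obtained for an oracle that knows $\mathbf K_n$, and it is conjectured that GKRR cannot do better. Proposition 1, which plays no part in the proof of the theorem, confirms this under a mild condition on the eigenvalues.

## 2 Background on LPMs

LPMs were introduced for social networks in [5]. Node-level prediction in these models has been analyzed for local averaging [4] and for graph neural networks [7]. We work in the model of [3].

The positions $\boldsymbol x_1,\dots,\boldsymbol x_{n+1}$ are i.i.d. with law $\rho$, whose support is a compact set $\mathcal Q\subseteq\mathbb R^d$. The kernel $k\colon\mathcal Q\times\mathcal Q\to[0,1]$ is continuous, symmetric and positive semidefinite, with $k(\boldsymbol x,\boldsymbol x)=1$. Given the positions, the edges

$$a_{i,j}=a_{j,i}\sim\mathrm{Bernoulli}\big(k(\boldsymbol x_i,\boldsymbol x_j)\big),\qquad i<j,$$

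are independent. We write $\mathbf X_n=[\boldsymbol x_1,\dots,\boldsymbol x_n]$ and $\mathbf K_n=[k(\boldsymbol x_i,\boldsymbol x_j)]_{i,j\le n}$. Thus $\mathbf E_n$ is symmetric with zero diagonal.

## 3 Nonparametric regression

The labels are $y_i=f(\boldsymbol x_i)+\epsilon_i$. The $\epsilon_i$ are centered with variance $\sigma^2$, and are independent of one another, of the positions and of the edges.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_\rho$ for the norm of $L^2(\mathcal Q,\rho)$. For a function $h$, we let $h(\mathbf X_n)\in\mathbb R^n$ be its vector of values at $\boldsymbol x_1,\dots,\boldsymbol x_n$, and we set $\|h\|_n^2=\frac1n|h(\mathbf X_n)|^2$.

### 3.1 Learning with kernels

Let $k(\boldsymbol x,\boldsymbol z)=\sum_j t_j\phi_j(\boldsymbol x)\phi_j(\boldsymbol z)$ be the Mercer expansion of $k$, with $t_1\ge t_2\ge\dots>0$ and $(\phi_j)$ orthonormal in $L^2(\mathcal Q,\rho)$. The space $\mathcal H_r$ consists of the functions $h=\sum_j\theta_j\phi_j$ for which

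$$\|h\|_{\mathcal H_r}^2=\sum_j\theta_j^2/t_j^r<\infty .$$

The space $\mathcal H=\mathcal H_1$ is the **Reproducing Kernel Hilbert Space** of $k$ [12, Section 4.5]. It contains $k_{\boldsymbol x}=k(\boldsymbol x,\cdot)$, and $h(\boldsymbol x)=(h,k_{\boldsymbol x})_{\mathcal H}$ for every $h\in\mathcal H$. The **source condition** is

$$f\in\mathcal H_r(R):=\{h:\|h\|_{\mathcal H_r}\le R\},\qquad 1\le r\le2. \tag{3}$$

### 3.2 Kernel Ridge Regression

KRR is the estimator (1) with each edge replaced by its probability. Its risk under (3) is usually analyzed through integral operators [1].

We borrow instead Schaback's *doubling trick* from kernel interpolation [11]. The interpolation error $e$ satisfies $\|e\|_{\mathcal H}^2=(e,f)_{\mathcal H}$, and the source condition bounds the right-hand side by a weaker norm of $e$. The trick was extended to the whole scale $1\le r\le2$ by Karvonen, Santin and Wenzel [6], and to KRR with a scalar ridge by Tuo, Wang and Wu [14]. Reading part of a Gram matrix as a ridge is also a familiar idea in high-dimensional regression [10, 13].

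Our observation is that the trick works for the matrix ridge (2), and that the same identity also controls the noise in the edges of the new node. No result of these papers is used below.

## 4 Node Regression

As in [3], the risk is conditional on $\mathbf X_n$ and $\mathbf A_n$:

$$\mathcal R^{\mathrm G}_f(\hat g_\lambda)=\mathbb E_{\boldsymbol x_{n+1},\boldsymbol a_{n+1},\boldsymbol\epsilon}\Big[\big(\hat g_\lambda(\boldsymbol x_{n+1})-f(\boldsymbol x_{n+1})\big)^2\Big],\qquad \mathcal R^{\mathrm G}(\hat g_\lambda,\mathcal F)=\sup_{f\in\mathcal F}\mathcal R^{\mathrm G}_f(\hat g_\lambda).$$

For $\eta>0$ we set

$$C_\eta=2\sqrt{3+\eta},\qquad \delta_n=\frac{1+\sqrt{\eta\log n}}{\sqrt n}.$$

The sign $\lesssim$ hides constants that depend only on $R$, $\sigma$ and $\eta$. In [3] it may also hide powers of $\log n$, which we do not need.

### 4.1 Graphical Kernel Ridge (GKRR)

**Theorem 4.1** *Let $1\le r\le2$ and $\eta>0$. With probability at least $1-2n^{-\eta}$ over $\mathbf X_n$ and $\mathbf A_n$, for all $\lambda\ge 2C_\eta/\sqrt n$ the estimator (1) is well defined and*

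$$\mathcal R^{\mathrm G}(\hat g_\lambda,\mathcal H_r(R))\le R^2\max(2\lambda,\delta_n)^r+\frac{4\sigma^2}{n\lambda^2}. \tag{4}$$

*In particular,*

$$\mathcal R^{\mathrm G}(\hat g_\lambda,\mathcal H_r(R))\lesssim\lambda^r+\frac1{n\lambda^2}\lesssim\lambda^r+\frac1{n\lambda^4}. \tag{5}$$

The last bound in (5) is [3, Theorem 4.1]. The event on which it holds is given by the following lemma. Both of its estimates are standard (see [15, Section 4.4] and [16]), and we include their proofs.

**Lemma 1** *With probability at least $1-2n^{-\eta}$,*

$$\|\mathbf E_n\|\le C_\eta\sqrt n, \tag{6}$$

$$\big|\|h\|_\rho^2-\|h\|_n^2\big|\le\delta_n\|h\|_{\mathcal H}^2\quad\text{for all }h\in\mathcal H. \tag{7}$$

*Proof.* We use the bounded differences inequality [9] in the following form. Let $F$ be a function of independent variables that changes by at most $c_i$ when the $i$-th variable is changed. If $\sum_i c_i^2\le2$, then $\mathbb P(F>\mathbb EF+s)\le \exp(-s^2)$ for all $s\ge0$.

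For (6), condition on $\mathbf X_n$. For a unit vector $\boldsymbol v$, the variable $\boldsymbol v^t\mathbf E_n\boldsymbol v$ is centered, and changing the edge $a_{i,j}$ moves it by at most $2|v_iv_j|$. Since $\sum_{i<j}4v_i^2v_j^2\le2$, we get $\mathbb P(|\boldsymbol v^t\mathbf E_n\boldsymbol v|>s)\le2\exp(-s^2)$. Let $N$ be a maximal $\frac14$-separated subset of the unit sphere. It has at most $9^n$ points, by comparing volumes. Every unit vector is within $\frac14$ of $N$, so $\|\mathbf E_n\|\le\max_{\boldsymbol v\in N}|\boldsymbol v^t\mathbf E_n\boldsymbol v|+\frac12\|\mathbf E_n\|$. Taking $s=\sqrt{(3+\eta)n}$, we see that (6) fails with probability at most $2\cdot9^n\exp(-(3+\eta)n)\le n^{-\eta}$.

For (7), let $P_{\boldsymbol x}$ be the operator $h\mapsto h(\boldsymbol x)k_{\boldsymbol x}$ on $\mathcal H$. In the Hilbert–Schmidt norm, $\|P_{\boldsymbol x}\|_{\mathrm{HS}}=1$ and $\|P_{\boldsymbol x}-P_{\boldsymbol z}\|^2_{\mathrm{HS}}=2-2k(\boldsymbol x,\boldsymbol z)^2\le2$. Put

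$$F=\Big\|\frac1{\sqrt n}\sum_{i=1}^n(P_{\boldsymbol x_i}-\mathbb EP_{\boldsymbol x_i})\Big\|_{\mathrm{HS}}.$$

Independence gives $\mathbb EF^2\le1$, and we may take $c_i=\sqrt{2/n}$. Hence $F\le1+\sqrt{\eta\log n}$ with probability at least $1-n^{-\eta}$. Since $(h,P_{\boldsymbol x}h)_{\mathcal H}=h(\boldsymbol x)^2$, the left-hand side of (7) is at most $F\|h\|_{\mathcal H}^2/\sqrt n$. ∎

*Proof of Theorem 4.1.* Assume (6) and (7), and let $\lambda\ge2C_\eta/\sqrt n$. The matrices in (2) then satisfy

$$\tfrac12n\lambda\,\mathbf I\preceq\mathbf D\preceq\tfrac32n\lambda\,\mathbf I,\qquad \mathbf M\succeq\tfrac12n\lambda\,\mathbf I. \tag{8}$$

In particular $\mathbf M$ is invertible. Fix $f\in\mathcal H_r(R)$ and define

$$\boldsymbol\alpha=\mathbf M^{-1}f(\mathbf X_n),\qquad g=\sum_{i=1}^n\alpha_ik_{\boldsymbol x_i},\qquad e=f-g,\qquad \mu=\max(2\lambda,\delta_n).$$

*Step 1: bias and variance.* We have $\hat g_\lambda(\boldsymbol x_{n+1})=\boldsymbol a_{n+1}^t\boldsymbol\alpha+\boldsymbol a_{n+1}^t\mathbf M^{-1}\boldsymbol\epsilon$. Given $\boldsymbol x_{n+1}$, the entries of $\boldsymbol a_{n+1}$ are independent Bernoulli variables. So the first term has mean $g(\boldsymbol x_{n+1})$ and variance at most $\frac14|\boldsymbol\alpha|^2$. Using (8) and $|\boldsymbol a_{n+1}|^2\le n$,

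$$\begin{aligned}\mathcal R_f^{\mathrm G}(\hat g_\lambda)&=\|e\|_\rho^2+\mathbb E\operatorname{Var}(\boldsymbol a_{n+1}^t\boldsymbol\alpha\mid\boldsymbol x_{n+1})+\sigma^2\,\mathbb E|\mathbf M^{-1}\boldsymbol a_{n+1}|^2\\&\le\|e\|_\rho^2+\tfrac14|\boldsymbol\alpha|^2+\frac{4\sigma^2}{n\lambda^2}.\end{aligned} \tag{9}$$

*Step 2: the identity.* By (2), $e(\mathbf X_n)=\mathbf M\boldsymbol\alpha-\mathbf K_n\boldsymbol\alpha=\mathbf D\boldsymbol\alpha$. The reproducing property gives $(e,g)_{\mathcal H}=\boldsymbol\alpha^te(\mathbf X_n)$, and therefore

$$J:=(e,f)_{\mathcal H}=\|e\|_{\mathcal H}^2+\boldsymbol\alpha^t\mathbf D\boldsymbol\alpha. \tag{10}$$

Both terms on the right are nonnegative. By (8) and $n\lambda^2\ge1$,

$$\|e\|_n^2=\frac{\boldsymbol\alpha^t\mathbf D^2\boldsymbol\alpha}{n}\le\frac{3\lambda}2\,\boldsymbol\alpha^t\mathbf D\boldsymbol\alpha,\qquad \frac{|\boldsymbol\alpha|^2}4\le\frac{\boldsymbol\alpha^t\mathbf D\boldsymbol\alpha}{2n\lambda}\le\frac\lambda2\,\boldsymbol\alpha^t\mathbf D\boldsymbol\alpha .$$

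Adding these and applying (7) to $e$, we obtain

$$\|e\|_\rho^2+\tfrac14|\boldsymbol\alpha|^2\le\delta_n\|e\|_{\mathcal H}^2+2\lambda\,\boldsymbol\alpha^t\mathbf D\boldsymbol\alpha\le\mu J. \tag{11}$$

*Step 3: the source condition.* Write $f=\sum_j\theta_j\phi_j$ and $e=\sum_je_j\phi_j$. We apply the Cauchy–Schwarz inequality with (3), then Hölder's inequality, then (10) and (11):

$$J^2=\Big(\sum_j\frac{\theta_je_j}{t_j}\Big)^2\le R^2\sum_j\frac{e_j^2}{t_j^{2-r}}\le R^2\big(\|e\|_\rho^2\big)^{r-1}\big(\|e\|_{\mathcal H}^2\big)^{2-r}\le R^2\mu^{r-1}J.$$

Thus $\mu J\le R^2\mu^r$. Together with (9) and (11), this proves (4).

To deduce (5), note that either $\mu=2\lambda$, or else $\lambda<\delta_n$ and $\mu^r\le n\delta_n^{r+2}/(n\lambda^2)$. The factor $n\delta_n^{r+2}$ is bounded in terms of $\eta$, because $3\le r+2\le 4$. Finally, $1/(n\lambda^2)$ is at most $1/(n\lambda^4)$ if $\lambda\le1$, and at most $\lambda^r$ otherwise. ∎

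For large $n$ the choice $\lambda=n^{-\frac1{r+2}}$ is allowed, and (5) gives the rate $n^{-\frac r{r+2}}$.

### 4.2 GKRR lower bound

Let $\mathcal R^{\mathrm G}_{\mathrm{KRR}}(\mathcal H_r(R))$ be the infimum of $\mathcal R^{\mathrm G}(\hat g_\lambda,\mathcal H_r(R))$ over all $\lambda>0$ for which $\mathbf M$ is invertible. The next result shows that the short proof loses nothing in the rate. Its hypothesis holds, for example, when $t_j=\Theta(j^{-b})$.

**Proposition 1** *Let $R,\sigma>0$ and $1\le r\le 2$. Suppose that there is $\gamma>0$ with $t_{j+1}\ge\gamma t_j>0$ for all $j\geq 1$. Then there is $c>0$ such that, with probability tending to one,*

$$\mathcal R^{\mathrm G}_{\mathrm{KRR}}(\mathcal H_r(R))\ge c\,n^{-\frac r{r+2}}.$$

*Proof.* Put $\lambda_n=n^{-\frac1{r+2}}$. The equality in (9) holds whenever $\mathbf M$ is invertible. We bound its last term from below when $\lambda\le\lambda_n$, and its first term when $\lambda>\lambda_n$.

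*Small $\lambda$.* Let $w(\boldsymbol z)=\int k(\boldsymbol x,\boldsymbol z)(1-k(\boldsymbol x,\boldsymbol z))\,d\rho(\boldsymbol x)$. Then $\int w\,d\rho>0$. Otherwise $k$ would take only the values $0$ and $1$, so that $\|k_{\boldsymbol x}-k_{\boldsymbol z}\|_{\mathcal H}^2\in\{0,2\}$. The compact set $\{k_{\boldsymbol x}:\boldsymbol x\in\mathcal Q\}$ would then be finite, whereas $\mathcal H$ has infinite dimension.

By the Cauchy–Schwarz inequality, $[\mathbf M^{-2}]_{i,i}[\mathbf M^2]_{i,i}\ge1$. Moreover $[\mathbf M^2]_{i,i}\le(1+n\lambda)^2+n-1$. Since $\boldsymbol a_{n+1}$ has diagonal covariance given $\boldsymbol x_{n+1}$,

$$\mathbb E|\mathbf M^{-1}\boldsymbol a_{n+1}|^2\ge\sum_{i=1}^nw(\boldsymbol x_i)[\mathbf M^{-2}]_{i,i}\ge\frac{\frac1n\sum_{i=1}^n w(\boldsymbol x_i)}{1+2\lambda+n\lambda^2}.$$

This is the analogue for GKRR of the oracle bound in [3, Proposition 1]. The numerator tends to $\int w\,d\rho$ by the law of large numbers. For $\lambda\le\lambda_n$ the denominator is at most $4n^{\frac r{r+2}}$.

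*Large $\lambda$.* Work on the event of Lemma 1 with $\eta=1$, and take $n$ so large that $\max(2C_1/\sqrt n,\,8\delta_n)\le\lambda_n<8t_1$. Let $j$ be the first index with $t_j\le\lambda_n/8$, so that $t_j\ge\gamma\lambda_n/8$. Take $f=Rt_j^{r/2}\phi_j\in\mathcal H_r(R)$. For $\lambda>\lambda_n$, (8) and (7) give

$$(g,f)_{\mathcal H}=f(\mathbf X_n)^t\mathbf M^{-1}f(\mathbf X_n)\le\frac2\lambda\|f\|_n^2\le\frac{2(t_j+\delta_n)}\lambda\|f\|_{\mathcal H}^2\le\frac12\|f\|_{\mathcal H}^2 .$$

So the coefficient of $g$ on $\phi_j$ is at most half that of $f$. It follows that

$$\|e\|_\rho^2\ge\tfrac14R^2t_j^r\ge\tfrac14R^2(\gamma/8)^r\,n^{-\frac r{r+2}}.\qquad∎$$

## 5 Discussion

The edges between labeled nodes enter the proof of Theorem 4.1 only through (8). Once $n\lambda$ dominates $\|\mathbf E_n\|$, their noise changes the ridge by a bounded factor and affects only the constants. This is why the term $1/(n\lambda^4)$ never appears. The range $1\le r\le2$ is used in Step 3, where it makes the two Hölder exponents nonnegative.

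By Proposition 1, the rate is limited by the interaction between the label noise and the edges of the new node. When $t_j=\Theta(j^{-b})$ with $b>1$, GKRR has the exact rate $n^{-\frac r{r+2}}$ for every $b$, whereas KRR attains $n^{-\frac{br}{br+1}}$ [1]. This lower bound concerns GKRR alone. The question of minimax rates over all estimators, raised in [3], is not addressed here.
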